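\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\DLPA}{\textsf{DL-PA}\xspace}
\newcommand{\PEEK}{\textup{PEEK}\xspace}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\kin}{\mathsf{in}}
\newcommand{\kout}{\mathsf{out}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\foul}{\mathsf{foul}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Peek and \DLPA: the game is EXPTIME-complete for Horn 3-CNF goals and in PSPACE for 2-CNF and affine goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game Peek, two players take turns flipping at most one of their own variables, and one of them tries to make a goal formula true. A reduction of Peek to model checking in Dynamic Logic of Propositional Assignments (\DLPA) was published in 2013 and refuted in 2014. We ask for which goals such a reduction exists. We prove that Peek is EXPTIME-complete for Horn 3-CNF goals, even if the opponent owns only four variables. For 2-CNF goals a win takes linearly many moves, which gives a reduction to star-free \DLPA. For affine goals the winner can be found in polynomial time. Among goals whose binary clauses do not make three variables equivalent, every downward closed set of clause shapes gives a problem that is in PSPACE or EXPTIME-complete, and we say which.
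\end{abstract}

\section{Introduction}

Balbiani, Herzig and Troquard~\cite{BHT} proposed a translation of Stockmeyer and Chandra's EXPTIME-complete game Peek~\cite{SC} into the model checking problem of \DLPA. Together with Schwarzentruber they then showed that this problem is in PSPACE, and that the translation fails on a game with goal $p\wedge q$~\cite{BHST}.

\medskip

These two findings leave a gap. The first excludes a polynomial translation for all goals.\footnote{Statements that a polynomial reduction does not exist assume PSPACE $\neq$ EXPTIME. The numbered results are unconditional.} The second concerns a goal for which the game is trivial. \emph{For which goals can the translation be repaired?} The first candidates are Schaefer's tractable classes~\cite{Sch}: Horn, dual Horn, 2-CNF and affine formulas. They do not behave alike. We prove the following.
\begin{itemize}
\item Peek is EXPTIME-complete for Horn 3-CNF goals, and for dual Horn ones, against an opponent with four variables.
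\item It is EXPTIME-complete for goals made of positive clauses of length at most three and negative clauses of length two, against an opponent with three variables.
\item For 2-CNF goals, a player with $n$ variables who can reach the goal can do so in $2n+1$ moves. A star-free \DLPA formula of polynomial length therefore decides the game.
\item For affine goals the game is in P.
\item For CNF goals whose binary clauses do not make three variables equivalent, the two hard cases and their duals are the only obstacles, among classes given by downward closed sets of clause shapes (Theorem~\ref{main}).
\end{itemize}

\section{A logic and a game}

\subsection{Dynamic logic of propositional assignments \DLPA}

Formulas of \DLPA are evaluated at valuations, which we identify with sets of variables. The atomic programs $+p$ and $-p$ add and remove $p$. Programs are combined by sequence, union, star and test, and $\langle\alpha\rangle\phi$ and $[\alpha]\phi$ say that $\phi$ holds after some, respectively every, execution of $\alpha$. Deciding whether a given valuation satisfies a given formula is in PSPACE~\cite[Prop.~1]{BHST}.

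\subsection{Peek}

An instance consists of disjoint finite sets of variables $X_E$ and $X_A$, a propositional \emph{goal} $\Phi$ over them, an initial valuation and a first player. The players $E$ (she) and $A$ (he) alternate. A player moves by flipping one of his or her variables, or by passing. To \emph{raise} a variable is to make it true, and to \emph{lower} it is to make it false. Player $E$ wins if $\Phi$ is ever true, and $A$ wins otherwise. The problem \PEEK is:
\begin{description}
\item[input:] an instance of Peek,
\item[output:] \emph{yes} if $E$ has a winning strategy, \emph{no} otherwise.
\end{description}
It is EXPTIME-complete~\cite[game $G_5$]{SC}.

We write valuations as pairs $(x,y)$ with $x\subseteq X_E$ and $y\subseteq X_A$. Let $N(x)$ and $N(y)$ be the sets of possible results of one move, and let $x+p$ and $x-p$ stand for $x\cup\{p\}$ and $x\setminus\{p\}$. If a move of $A$ makes $\Phi$ true then $E$ can pass, so it is enough to look at the goal after her moves. The \emph{rank} $\rk(x,y)$ is the least number of her own moves in which $E$, moving first, can force $\Phi$ to hold after one of them. It is $\infty$ if she cannot. Thus $\rk(x,y)=1$ if $(x',y)\models\Phi$ for some $x'\in N(x)$, and otherwise
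\[
\rk(x,y)=1+\min_{x'\in N(x)}\ \max_{y'\in N(y)}\rk(x',y').
\]

\subsection{Connection}\label{connection}

For a player $P$ let $\mathsf{mv}_P=\top?\cup\bigcup_{p\in X_P}(+p\cup-p)$, and put
\[
\theta_0=\bot,\qquad \theta_{j+1}=\langle\mathsf{mv}_E\rangle(\Phi\vee[\mathsf{mv}_A]\theta_j).
\]
The star-free formula $\theta_j$ holds exactly at the valuations of rank at most $j$. If all finite ranks are at most $j$, the game is decided by $\theta_j$ when $E$ starts and by $\Phi\vee[\mathsf{mv}_A]\theta_j$ when $A$ starts. So a polynomial bound on finite ranks gives a polynomial reduction to \DLPA model checking.

A clause has \emph{shape} $(i,j)$ if it has $i$ positive and $j$ negative literals. Let $\Sigma\subseteq\mathbb N^2$ be downward closed in the componentwise order. A \emph{$\Sigma$-goal} is a conjunction of clauses with shapes in $\Sigma$. A \emph{triple} of a CNF is a set of three literals, on distinct variables, that imply one another through chains of binary clauses. Equivalent variables cannot simply be merged in Peek, since each of them costs a move.

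\begin{theorem}\label{main}
Let $\Sigma$ be downward closed. If $\Sigma$ includes one of the sets
\[
\{(2,1)\},\qquad\{(1,2)\},\qquad\{(3,0),(0,2)\},\qquad\{(0,3),(2,0)\},
\]
then \PEEK is EXPTIME-complete for $\Sigma$-goals, even for those without triples. Otherwise \PEEK for $\Sigma$-goals without triples reduces in polynomial time to star-free \DLPA model checking, and is in PSPACE.
\end{theorem}

\begin{proof}
We use Propositions~\ref{horn}, \ref{mono} and~\ref{short} below. Negating all variables exchanges the shapes $(i,j)$ and $(j,i)$, so the first two propositions give the hard cases. In the other cases the only possible mixed shape is $(1,1)$. If $(3,0)\in\Sigma$ then $(0,2)\notin\Sigma$, so every clause is positive, an implication or a negative unit. The case $(0,3)\in\Sigma$ is dual. If neither shape is in $\Sigma$, the goals are 2-CNFs. Each time Proposition~\ref{short} bounds the finite ranks.
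\end{proof}

\section{On earlier results for formula games}

The closest result known to us is that Peek remains EXPTIME-complete for CNF goals with no bound on the length of clauses~\cite[game $G_6$]{SC}. A recent thesis by Chung~\cite{Chung} is devoted to unbounded formula games. We have not been able to consult its text, so we cannot exclude an overlap with it, in particular on bounded clause length.

Short clauses have been studied in games where each variable is assigned only once. For instance, Rahman and Watson~\cite{RW} show that the unordered CNF game is in P for 2-CNF and PSPACE-complete for 5-CNF. Such games are short by definition. Repeated flips by a single player who must keep a formula true were classified by Gopalan {\it et al}~\cite{GKMP}. There, reachability is in P for all four of Schaefer's classes, including Horn formulas.

We borrow several devices. Enforcing rules by making a violation lose at once goes back to~\cite{SC}. Our gates and latches are clausal versions of those used in constraint logic~\cite{DH}. Erasing a register by recomputing it backwards is due to Bennett~\cite{Ben}. The closure of winning positions under addition, which we use for affine goals, was used for games on the integers by Arul and Reichert~\cite{AR}.

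\section{A reduction for Horn goals}

\begin{proposition}\label{horn}
\PEEK is EXPTIME-complete for instances in which $|X_A|=4$, every clause has at most two positive literals and at most one negative literal, and there is no triple.
\end{proposition}

Negating all variables gives the Horn version. The models of our clauses are closed under union, so no clause can forbid two variables to be true together. We first build a machine that needs only two prohibitions of this kind (Lemmas~\ref{complete} and~\ref{sound}). We then let $A$ enforce them (Lemma~\ref{enforce}). For a bit $e$ we write $\bar e=1-e$.

\subsection{Permutation games}

A \emph{permutation game} is given by a state $s_0\in\{0,1\}^n$ and by Boolean circuits for two sets $L,T\subseteq\{0,1\}^n$, for four permutations $F_{e,b}$ of $\{0,1\}^n$ ($e,b\in\{0,1\}$), and for their inverses. Play starts at $s_0$. At a state $s\in T$ player $E$ wins, and at a state outside $T\cup L$ she loses. Otherwise she chooses $e$, then $A$ chooses $b$, and play continues at $F_{e,b}(s)$. She loses infinite plays.

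\begin{lemma}\label{perm}
Deciding whether $E$ wins a permutation game is EXPTIME-hard.
\end{lemma}

\begin{proof}
Take an instance of Peek with $m\geq1$ variables. A state consists of a valuation $V$, a set $I$ of variables, initially empty, and a step counter modulo $4m+2$. A turn of player $P$ takes $2m+1$ steps. First, for each variable in order, $P$ decides whether to toggle its membership in $I$. Next, if $I=\{p\}$ with $p\in X_P$, then $p$ is flipped in $V$. Last, for each variable in order, $E$ decides whether to toggle its membership in $I$. For fixed $e,b$, each step applies an involution to $(V,I)$ and increments the counter. Strings that encode no state are left fixed. Let $L$ exclude just the states at the start of a turn with $I\neq\emptyset$, and let $T$ consist of the states of $L$ with $V\models\Phi$. Player $E$ can and must empty $I$ in every turn, so both games have the same winner.
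\end{proof}

Fix a permutation game and let $B$ be the set of states from which $E$ does not win. Then $B\cap T=\emptyset$, and for every $s\in B\cap L$ and every $e$ there is $b$ with $F_{e,b}(s)\in B$.

\subsection{Gates and latches}

Consider a circuit of binary $\wedge$- and $\vee$-gates whose inputs are literals. We give each gate a variable $t$. If its inputs are $p$ and $p'$, we add the clauses $t\to p$ and $t\to p'$ for a conjunction, and $t\to p\vee p'$ for a disjunction. In a model, a gate variable is true only if the gate evaluates to true. Conversely, the variables of the true gates can be raised from the inputs upwards, and lowered in the opposite order, without violating these clauses. A circuit used as a literal stands for its output variable.

A \emph{latch} with \emph{premises} $\ell_1,\dots,\ell_r$ is a variable $v$ with a private companion $\hat v$ and the clauses
\[
v\to\hat v,\qquad \hat v\to v\vee\ell_i\quad(1\leq i\leq r).
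\]
It is \emph{at rest} if $v=\hat v$, and \emph{off} if both are false. Along single flips that respect the clauses, $v$ can change only into or out of the state $\hat v\wedge\neg v$, in which all premises hold. Conversely, when the premises hold, a latch at rest can be \emph{switched} to its other value in two flips. The premises are no longer needed after the second flip.

\subsection{Description of the machine}

Player $A$ owns $q_0$ and $q_1$, and $E$ owns all other variables of the machine. Among them are four \emph{keys} $\kin,\kout,k_0,k_1$. The two prohibitions are
\begin{equation}\label{excl}
\neg(\kin\wedge\kout),\qquad\neg(k_0\wedge k_1).
\end{equation}
So $E$ can travel around the cycle $\kin,k_0,\kout,k_1$, holding at most two neighbouring keys. A full turn will be one round of the permutation game, and its direction will be her choice $e$. Saying that a latch $v$ \emph{has key} $k$ means that we add the clause $\hat v\to k$.

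\paragraph{Registers}
A \emph{register} $X$ consists of latches $X_{i,j}$ for $1\leq i\leq n$ and $j\in\{0,1\}$. It is \emph{empty} if all of them are false. It is \emph{within} $s$ if its true latches are among the $X_{i,s_i}$, and it \emph{holds} $s$ if they are exactly these. Given a circuit for a predicate $f$ on states, push the negations to the inputs, replace $s_i$ by $X_{i,1}$ and $\neg s_i$ by $X_{i,0}$, and conjoin all the disjunctions $X_{i,0}\vee X_{i,1}$. This gives a negation-free circuit $f[X]$ of polynomial size. If $X$ is within $s$, then $f[X]$ evaluates to true iff $X$ holds $s$ and $f(s)$ is true.

There are nine registers: $H$, and $P_e,Q_e,R_e,S_e$ for $e\in\{0,1\}$. Their keys and their \emph{links}, drawn as $\leftrightarrow$, are as follows.
\[
\begin{array}{ccccccccccc}
H&\leftrightarrow&P_e&\leftrightarrow&Q_e&\qquad&R_e&\leftrightarrow&S_e&\leftrightarrow&H\\
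\kin&&k_e&&\kout&&\kout&&k_{\bar e}&&\kin
\end{array}
\]
The latch $X_{i,j}$ has one premise, which is the disjunction of:
\begin{itemize}
\item the latches $Y_{i,j}$ with $Y$ linked to $X$;
\item if $X=R_e$, the circuits $\go_{e,b}\wedge f[Q_e]$ for $b\in\{0,1\}$, where $f(s)$ says that bit $i$ of $F_{e,b}(s)$ is $j$;
\item if $X=Q_e$, the circuits $\go_{e,b}\wedge f[R_e]$ for $b\in\{0,1\}$, where $f(s)$ says that bit $i$ of $F_{e,b}^{-1}(s)$ is $j$.
\end{itemize}

\paragraph{Control}
For all $e,b\in\{0,1\}$ there are the following further latches.
\[
\begin{array}{l|l|l}
\text{latch}&\text{key}&\text{premises}\\ \hline
\ask_e&\kout&k_{\bar e},\ L[Q_e]\\
\go_{e,b}&\kout&k_{\bar e},\ q_b\\
\foul_b&\text{none}&\kin,\ q_b\\
\foul_{e,b}&\text{none}&k_e,\ L[Q_e],\ q_b
\end{array}
\]
Player $A$ can prevent an exchange of $k_0$ and $k_1$ by means of the clauses
\begin{equation}\label{barrier}
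q_b\to k_0\vee k_1\qquad(b\in\{0,1\}).
\end{equation}
Finally, $g$ is the output of the disjunction of $T[H]$, of all $\foul$ latches, and of
\[
\go_{e,0}\wedge\go_{e,1},\qquad k_e\wedge(\ask_e\vee\go_{e,0}\vee\go_{e,1})\qquad(e\in\{0,1\}).
\]

Let $\Psi$ be the conjunction of all these clauses, not including~\eqref{excl}. Initially $\kin$ and $k_0$ are true, $H$ holds $s_0$ with its latches at rest, and everything else is false. The players move as in Peek, with $E$ first. A move of $E$ is \emph{legal} if $\Psi$ and~\eqref{excl} hold after it.

\subsection{Soundness and completeness}

\begin{lemma}\label{complete}
If $s_0\notin B$, then $E$ can force, by legal moves, a position in which $g$ is true and $\Psi$ holds for all values of $q_0,q_1$.
\end{lemma}

\begin{proof}
She raises gates only when she needs them and lowers them afterwards. She \emph{moves} a state from $X$ to a linked empty register $Y$, holding both keys, by switching on the appropriate latches of $Y$ and then switching off those of $X$.

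Suppose that she holds $k_j$, that the registers with this key are empty, and that for each $b$ she has chosen a latch with premise $q_b$ whose other premises are true. She can then \emph{press} as follows. If $q_0$ and $q_1$ are false at her turn, she lowers $k_j$ and next raises $k_{\bar j}$. Otherwise she picks a true $q_b$ and switches the corresponding latch. Both moves are legal whatever $A$ does between them. Except in the middle of a press, her positions satisfy $\Psi$ for all values of $q_0,q_1$.

Let $H$ hold $s\notin B$, with all other latches off and with $\kin$ and one of $k_0,k_1$ true. If $s\in T$ she raises $g$. Otherwise $s\in L$, and her winning strategy prescribes some $e$. She proceeds as follows, and stops to raise $g$ if a press makes this possible.
\begin{enumerate}
\item If she holds $k_{\bar e}$, she presses with the $\foul_b$. She obtains a foul or $k_e$.
\item She moves $s$ to $P_e$, lowers $\kin$, raises $\kout$, and moves $s$ to $Q_e$.
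\item She presses with the $\foul_{e,b}$. She obtains a foul or $k_{\bar e}$.
\item She switches on $\ask_e$ and presses with the $\go_{e,b}$. She obtains either $k_e$, and with it $g$, or one latch $\go_{e,b}$. In the latter case she switches off $\ask_e$, writes $F_{e,b}(s)$ into $R_e$, and empties $Q_e$.
\item She presses again with $\go_{e,0}$ and $\go_{e,1}$. Either she obtains $k_e$ or $\go_{e,\bar b}$, and with it $g$, or she switches off $\go_{e,b}$.
\item She moves the new state to $S_e$, lowers $\kout$, raises $\kin$, and moves it to $H$.
\end{enumerate}
This simulates one round of her winning strategy. So she raises $g$ after finitely many rounds.
\end{proof}

\begin{lemma}\label{sound}
If $s_0\in B$, then $A$ can keep $g$ false as long as the moves of $E$ are legal.
\end{lemma}

\begin{proof}
He alternates between waiting periods and open periods. At the start of a waiting period the following holds for some $s\in B$:
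\begin{center}
$\kout$ is false, all control latches are off, and all registers are within $s$.\quad(I)
\end{center}
Initially (I) holds for $s_0$.

\medskip\noindent
{\bf Waiting period.} He keeps $q_0,q_1$ false until some $\ask_e$ becomes true. Until then the $\go$ and $\foul$ latches stay off. Register latches can therefore be raised only by copying along links, so all registers stay within $s$, and $g$ is false. When $\ask_e$ becomes true, its premises show that $Q_e$ holds $s$, that $s\in L$, and that $k_{\bar e}$ is true. Hence $k_e$ is false and $g$ is still false.

We claim that $P_{\bar e},Q_{\bar e},R_e,S_e$ are now empty. Consider the last time $\kout$ was raised, which was during this period. At that time $Q_0,Q_1,R_0,R_1$ were empty, and $H$ has been empty ever since. While $H$ is empty and $\go_{j,0},\go_{j,1}$ are off, each of the pairs $\{P_j,Q_j\}$ and $\{R_j,S_j\}$ stays empty once it is empty. Since $Q_e$ is not empty now, $P_e$ was not empty then. So $k_e$ was true and $k_{\bar e}$ was false, and $P_{\bar e}$ and $S_e$ were empty. The claim follows.

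\medskip\noindent
{\bf Open period.} He chooses $b$ with $s'=F_{e,b}(s)\in B$, raises $q_b$ at once, and passes until $\kout$ is lowered. By~\eqref{excl} and~\eqref{barrier}, the keys $\kin$ and $k_e$ stay false throughout. So $H$ stays empty, and $\foul_b$, $\foul_{e,b}$, $\ask_{\bar e}$ and $\go_{\bar e,b}$ stay off, as do all latches with premise $q_{\bar b}$. Consequently $P_{\bar e}$ and $Q_{\bar e}$ stay empty, and $\foul_{\bar e,b}$ stays off too. The only control latches that can be true are $\ask_e$ and $\go_{e,b}$. As $k_e$ is false, so is $g$.

By induction on the moves, $P_e,Q_e$ stay within $s$ and $R_e,S_e$ stay within $s'$. Indeed, the only premises that can connect the two pairs compute $F_{e,b}$ and its inverse. When $\kout$ is lowered, the only true key is $k_{\bar e}$. Its registers are $P_{\bar e}$, which is empty, and $S_e$. Thus (I) holds for $s'$. He lowers $q_b$ and waits again.
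\end{proof}

\subsection{Enforcing the rules}

Put $(a_{0,0},a_{0,1})=(\kin,\kout)$ and $(a_{1,0},a_{1,1})=(k_0,k_1)$. Give $A$ two more variables $c_0,c_1$, initially true. Give $E$ four more variables $r_{i,j}$, initially false. The goal $\Phi$ consists of $\Psi$ and, for $i,j\in\{0,1\}$, the clauses
\[
c_0\vee c_1,\qquad c_i\to r_{i,0}\vee r_{i,1},\qquad r_{i,j}\to c_i\vee g,\qquad a_{i,j}\to c_{\bar\imath}\vee r_{i,j}.
\]

\begin{lemma}\label{enforce}
$E$ wins this instance of Peek iff $s_0\notin B$.
\end{lemma}

\begin{proof}
Let $s_0\notin B$. She follows Lemma~\ref{complete}. By~\eqref{excl}, after each of her moves and for each $i$ there is $j$ with $a_{i,\bar\jmath}$ false. Write $r_i$ for such an $r_{i,j}$. If $A$ ever lowers $c_{\bar\imath}$, then $\Psi$ still holds, and raising $r_i$ makes $\Phi$ true. Otherwise she reaches $g$, and then raises $r_0$ and $r_1$. Between these two moves he lowers at most one $c_i$, so $\Phi$ becomes true.

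Let $s_0\in B$. He follows Lemma~\ref{sound} until she first raises some $r_{i,j}$ or makes an illegal move. Up to and including that move $\Phi$ is false, because $c_0,c_1$ are true and at most one $r_{i,j}$ is. He then replies as follows.
\begin{itemize}
\item If she raised $r_{i,j}$, he lowers $c_i$. Since $g$ is false, both $r_{i,j}\to c_i\vee g$ and $c_{\bar\imath}\to r_{\bar\imath,0}\vee r_{\bar\imath,1}$ fail.
\item Otherwise, if a clause of $\Psi$ fails, he lowers $c_0$. The clause $c_1\to r_{1,0}\vee r_{1,1}$ fails as well.
\item Otherwise $a_{i,0}$ and $a_{i,1}$ are true for some $i$, and he lowers $c_{\bar\imath}$. Both clauses $a_{i,j}\to c_{\bar\imath}\vee r_{i,j}$ fail.
\end{itemize}
In each case two clauses fail that share no variable of $E$, so her next move does not win. He then lowers the other one of $c_0,c_1$ and passes forever.
\end{proof}

The instance is computable in polynomial time. Its circuits contain no negation, so its clauses have the announced shapes. Apart from $c_0\vee c_1$, the binary clauses lead from a gate to an input, from a latch to its companion, or from a companion to a key. They form no cycle, so there is no triple. With Lemma~\ref{perm}, this proves Proposition~\ref{horn}.

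\section{A reduction for goals without mixed clauses}

\begin{proposition}\label{mono}
\PEEK is EXPTIME-complete for instances in which $|X_A|=3$, every clause is positive of length at most three or negative of length two, and there is no triple.
\end{proposition}

Prohibitions are now freely available, but clauses such as~\eqref{barrier} are not. Instead, $A$ will have to keep one of two doors open.

\subsection{Description of the instance}

From the permutation game we build an undirected graph. Its vertices are the states, and the tuples $(s,e)$ and $(s,e,b)$ with $s\in L$. \emph{Plain edges} join $s$ to $(s,e)$, and $(s,e,b)$ to $F_{e,b}(s)$. A \emph{$b$-edge} joins $(s,e)$ to $(s,e,b)$. For each $b$, the $b$-edges form a matching.

Let $W$ consist of the vertices $s$ and $(s,e)$ with $s\in B$, and the vertices $(s,e,b)$ with $F_{e,b}(s)\in B$. No plain edge leaves $W$. For every $u\in W$ there is a bit $\beta(u)$ such that no $\beta(u)$-edge at $u$ leaves $W$. At $(s,e)$ take a winning reply of $A$, at $(s,e,b)$ take $\bar b$, and at a state take either bit.

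We next define a 3-CNF $\Psi_0$. It has two words $Z_0,Z_1$ of latches, each long enough to encode a vertex, and a latch $\rho$. The \emph{current vertex} is $Z_\rho$. There are also variables $m_1,m_2,m_3,d_0,d_1$ with the clauses
\[
d_0\to m_3,\qquad d_1\to m_3,\qquad m_3\to m_2,\qquad m_2\to m_1.
\]
The latches of $Z_0$ have premise $\rho$, and those of $Z_1$ have premise $\neg\rho$. The premise of $\rho$ is a circuit saying that $Z_0$ and $Z_1$ are joined either by a plain edge, with $m_1$ false, or by a $b$-edge, with $d_b$ true. A circuit with output $g$ says that the current vertex is in $T$ or that $d_0\wedge d_1$ holds. We delete tautological clauses. Initially both words encode $s_0$ with their latches at rest, and everything else is false.

Along single flips through models of $\Psi_0$, the current vertex can cross a plain edge while $m_1$ is false and a $b$-edge while $d_b$ is true. It cannot change in any other way.

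Now give $E$ two \emph{rails} $z^+,z^-$ for every variable $z$ of $\Psi_0$. Let $\Psi$ consist of the clauses of $\Psi_0$ with the literals $z$ and $\neg z$ replaced by $z^+$ and $z^-$, of all clauses $\neg z^+\vee\neg z^-$, and of the two \emph{doors}
\[
d_b^+\vee d_b^-\vee q_b.
\]
Player $A$ owns $q_0,q_1,c$, and $E$ owns one more variable $w$. The goal $\Phi$ consists of $\Psi$ and
\[
q_0\vee q_1\vee w,\qquad\neg q_0\vee\neg w,\qquad\neg q_1\vee\neg w,\qquad\neg c\vee\neg w,\qquad c\vee w\vee g^+.
\]
Initially the rails encode the initial model of $\Psi_0$, the variables $w,q_0$ are true, and $q_1,c$ are false. Player $E$ starts.

Order the variables of $\Psi_0$ so that every binary clause contains its later variable negatively. This shows that its binary clauses form no cycle of implications. Such a cycle in $\Phi$ would use only rails and would project to one in $\Psi_0$. So $\Phi$ has no triple.

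\subsection{Soundness and completeness}

\begin{lemma}
If $s_0\notin B$ then $E$ wins.
\end{lemma}

\begin{proof}
She simulates a flip of $z$ by lowering its true rail and then raising the other one. She starts a flip of $d_b$ only when $q_b$ is true. Since only the doors contain both rails of a variable positively, $\Psi$ holds after each of her moves. If $A$ raises $c$, she wins by lowering $w$. If he makes $q_0$ and $q_1$ both false, she wins by completing the flip under way, if there is one. So assume that he does neither.

At a state $s\notin T$ she goes to $(s,e)$, with $e$ given by her winning strategy, and raises $m_1,m_2,m_3$. She flips some $d_b$ whose $q_b$ is true and crosses to $(s,e,b)$. She again flips some $d_{b'}$ whose $q_{b'}$ is true. If $b'\neq b$ she can raise $g$. If $b'=b$ she lowers $m_3,m_2,m_1$ and goes to $F_{e,b}(s)$. Eventually she makes $g^+$ true, and then lowering $w$ wins.
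\end{proof}

\begin{lemma}
If $s_0\in B$ then $A$ wins.
\end{lemma}

\begin{proof}
Suppose that $\Psi$ is false after a move of $E$, while $c$ is false and exactly one $q_b$ is true. Then $A$ \emph{punishes} her. If $w$ is true he raises $c$, and if $w$ is false he lowers $q_b$. Now $\Psi$ is still false and $w$ must be flipped too, so she cannot win in one move. He then makes the other of these two moves. With $c$ true and $q_0,q_1$ false, $\Phi$ is unsatisfiable.

As long as $\Psi$ holds after her moves, give each variable of $\Psi_0$ the sign of its most recently true rail. This \emph{shadow} is a model of $\Psi_0$, and each move changes it in at most one variable. Apart from punishments, $A$ passes except when $m_1$ turns true in the shadow. He then takes $b=\beta(u)$ for the current vertex $u$. If $q_b$ is false, he raises it and at his next move lowers $q_{\bar b}$.

Between these two moves $E$ makes one move that he cannot punish. It gains her nothing. Let $x_0$ be her rails before that move and $x_2$ her rails after the next one. Unless she is then punished, both satisfy $\Psi$ with $q_0,q_1$ true. If they differ in two rails, some intermediate position satisfies it as well:
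\begin{itemize}
\item if both rails are raised, or both are lowered, take either order;
\item if one is raised and one is lowered, on different variables, raise first;
\item if they are the two rails of one variable, lower first.
\end{itemize}
If they differ in fewer rails, take $x_0$ itself. When her actual intermediate position violates $\Psi$, we use this one to define the shadow.

When $m_1$ turns true, $m_2,m_3,d_0,d_1$ are false in the shadow. She needs more than two moves to make some $d_j$ true, or to make $m_1$ false and true again. By then $q_{\bar b}$ is false, and its door keeps $d_{\bar b}$ false. So while $m_1$ is true, the current vertex can only use the $b$-edge at $u$. While $m_1$ is false, it can only use plain edges. By induction it stays in $W$, and $d_0\wedge d_1$ never holds. Hence $g^+$ is false whenever $\Psi$ holds. But with $c$ false and some $q_j$ true, $\Phi$ implies $\Psi\wedge g^+$.
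\end{proof}

With Lemma~\ref{perm}, these two lemmas prove Proposition~\ref{mono}.

\section{A star-free translation for 2-CNF and implicative goals}

Call a CNF \emph{implicative} if each of its clauses is positive, an implication $p\to q$, or a negative unit. Write $p\leadsto q$ if a chain of its implications, possibly empty, leads from $p$ to $q$, and put $\Up(p)=\{q:p\leadsto q\}$. Two variables are \emph{equivalent} if each leads to the other. A \emph{block} is a maximal set of equivalent variables of $E$. All members of a block $K$ have the same set $\Up(K)$.

\begin{proposition}\label{short}
Let $\Phi$ be a 2-CNF, or an implicative CNF whose blocks have at most two members. Then every finite rank is at most $2|X_E|+1$.
\end{proposition}

The translation is then the one of Section~\ref{connection}. We prove the bound by showing that $E$ seldom needs to undo a move.

\subsection{Tidy moves}

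Let $\Phi$ be implicative, with blocks of any size. If two variables of $A$ are equivalent, he can falsify $\Phi$ for good in one move, and all finite ranks are $1$. We assume that this is not the case.

Let $\rk(x,y)=m$ with $1<m<\infty$. A move to $x'$ is \emph{optimal} if $\rk(x',y')<m$ for all $y'\in N(y)$. Taking $y'=y$ shows that a pass is never optimal. Order each block linearly. For $p,q\in X_E$ write $p\prec q$ if $p\leadsto q$ and either their blocks differ or $p$ comes earlier in their block. This is a strict partial order. Raising $p$ is \emph{tidy} if all $q\succ p$ are true. Lowering $p$ is \emph{tidy} if all $q\prec p$ are false.

\begin{lemma}\label{transfer}
Let $f$ be a map on subsets of $X_E$ that sends each $N(x)$ into $N(f(x))$, and such that $(x,y)\models\Phi$ implies $(f(x),y)\models\Phi$. Then $\rk(f(x),y)\leq\rk(x,y)$ for all $x,y$. Moreover, every position of finite rank greater than $1$ has a tidy optimal move.
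\end{lemma}

\begin{proof}
The inequality follows by induction on the rank. For $p\prec q$, let $f$ replace $p$ by $q$ in every set that contains $p$ but not $q$, and fix all other sets. This map preserves neighbours and fixes the models. So if raising $p$ is optimal, so is raising a maximal false $q\succeq p$. Likewise, if lowering $q$ is optimal, so is lowering a minimal true $p\preceq q$.
\end{proof}

A variable $p\in X_E$ is \emph{doomed} if $\Up(p)$ contains the variable of a negative unit. Otherwise it is \emph{exposed} if $\Up(p)$ meets $X_A$, and \emph{safe} if not. An \emph{anchor} is the last member of a block that has at least two members and is equivalent to a variable of $A$.

\begin{lemma}\label{never}
A tidy optimal move from $(x,y)$ does none of the following:
\begin{enumerate}
\item raise a doomed variable;
\item lower a safe variable $p$ with $\Up(p)\subseteq x$;
\item raise an exposed variable that is not an anchor;
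\item lower an anchor.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the move flip $p$ and lead to $x'$. In each case we find $y'\in N(y)$ with $\rk(x,y)\leq\rk(x',y')$, which contradicts optimality.

\medskip\noindent
{\bf Cases 1 and 2.} Take $y'=y$ and apply Lemma~\ref{transfer} to $z\mapsto z-p$ and to $z\mapsto z\cup\Up(p)$ respectively.

\medskip\noindent
{\bf Case 3.} Choose $c\in\Up(p)\cap X_A$ with $\Up(c)\cap X_A=\{c\}$. We show that
\[
\rk(z,v)\leq\rk(z+p,v-c)
\]
for all $v\subseteq X_A$ and all $z\subseteq X_E$ that omit $p$ and contain every $q\succ p$. Taking $(z,v)=(x,y)$ then suffices. We use induction on the right-hand side $r$, which we may assume finite.

Let $r=1$. Since $p\leadsto c$, the winning move lowers $p$, so $(z,v-c)\models\Phi$. If $c\notin v$ we are done. Otherwise, adding $\Up(c)$ to this model gives a model whose second component is $v$. We count the variables of $E$ that are added. Those not equivalent to $c$ are $\succ p$, so they were in $z$ already. Those equivalent to $c$, if any, form a block disjoint from $z$. Its last member is $\succeq p$ and is not in $z$, so it is $p$. Since $p$ is not an anchor, the block is $\{p\}$. Thus at most one variable is added, and $\rk(z,v)=1$.

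Let $r>1$, and take a tidy optimal move from $(z+p,v-c)$. If it lowers $p$, then $\rk(z,v)<r$ because $v\in N(v-c)$. Otherwise it leads to $z'+p$, where $z'\in N(z)$ omits $p$ and, by tidiness, contains every $q\succ p$. For $v'\in N(v)$ we have $v'-c\in N(v-c)$, so by induction $\rk(z',v')\leq\rk(z'+p,v'-c)<r$. Hence $\rk(z,v)\leq r$.

\medskip\noindent
{\bf Case 4.} Let $K$ be the block of $p$, and let $c\in X_A$ be equivalent to it. We show that
\[
\rk(z+p,v)\leq\rk(z,v+c)
\]
for all $v$ and all $z$ disjoint from $K$. By tidiness this applies to $z=x-p$. We use induction on the right-hand side $r$. Here $r>1$, because a model containing $c$ contains all of $K$. Take a tidy optimal move from $(z,v+c)$. If it raises $p$, then $\rk(z+p,v)<r$ because $v\in N(v+c)$. Otherwise, by tidiness, it leads to a set $z'$ disjoint from $K$. Then $\rk(z'+p,v')\leq\rk(z',v'+c)<r$ for all $v'\in N(v)$, and so $\rk(z+p,v)\leq r$.
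\end{proof}

\subsection{Length of the game}

Call a block $K$ of safe variables \emph{ripe} if $\Up(K)\setminus K$ is true, some member of $K$ is true, and at most one member is false. Player $E$ never needs to lower a member of a ripe block. If all members are true, this is Lemma~\ref{never}. If one is false and lowering another is optimal, then raising the false one is optimal too, by Lemma~\ref{transfer} for $z\mapsto z\cup\Up(K)$, and it is tidy. So let her play, until the rank is $1$, tidy optimal moves that lower no member of a ripe block. By tidiness, ripe blocks then stay ripe.

\begin{lemma}\label{count}
If every tidy optimal move that raises a safe variable leaves its block ripe, then all finite ranks are at most $2|X_E|+1$.
\end{lemma}

\begin{proof}
Consider her moves before the last one. None is a pass. By Lemma~\ref{never}, a doomed or exposed variable is flipped in one direction only, hence at most once. A safe variable is never lowered after being raised, so it is flipped at most twice.
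\end{proof}

The hypothesis holds when blocks have at most two members. This proves the implicative half of Proposition~\ref{short}.

\begin{proof}[Proof of Proposition~\ref{short} for 2-CNF]
We may assume that $\Phi$ has a model. After negating some variables, the all-true valuation is one, and then $\Phi$ is implicative. We use two standard facts on satisfiable 2-CNFs. The coordinatewise majority of three models is a model. A set of literals extends to a model if each subset of size at most two does.

\medskip\noindent
{\bf Case 1: some $y\subseteq X_A$ extends to no model.} Then at most two literals, on distinct variables of $A$, are together inconsistent with $\Phi$. If one suffices, all finite ranks are $1$. Otherwise call them $\ell_1,\ell_2$. We check the hypothesis of Lemma~\ref{count}.

Let a tidy optimal move from $(x,y)$ raise a safe variable $p$ with block $K$. Both literals are false in $y$, since otherwise $A$ could reply by making both true. Let $y_i$ be $y$ with $\ell_i$ made true. Then $\rk(x+p,y_i)$ is finite, and it is $1$ because $A$ threatens to make the other literal true. So there are models $(x_i,y_i)$ with $x_i\in N(x+p)$. There is also a model $(x_0,y)$, since $A$ could pass forever.

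Suppose that two members of $K$ are false in $x+p$. Models are constant on $K$, so $x_1=x_2=x$. The majority of the three models is then $(x,y)$, contradicting $\rk(x,y)>1$. Hence $K$ is ripe.

\medskip\noindent
{\bf Case 2: every $y\subseteq X_A$ extends to a model.} Say that $p\in X_E$ is \emph{tied} to $c\in X_A$ if $\Phi$ entails $p\leftrightarrow c$ or entails $p\leftrightarrow\neg c$. No variable is tied to two variables of $A$.

Suppose first that two variables of $A$ have ties, or that one has at least three. We show that $A$, to move at a valuation $(x,y)$ that is not a model, wins. All finite ranks are then $1$. Let $\delta$ be the number of tied variables with the wrong value. If $\delta\geq2$ he passes. If $\delta=1$ he flips a variable that has ties, all of them right. If there is no such variable, he flips the one with at least three ties. Either way $\delta\geq2$ after his move and $\delta\geq1$ after hers, and he repeats this forever.

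If $\delta=0$ and some variable has at least two ties, he flips it and continues as above. Otherwise there are $c_1,c_2$ with single ties $p_1,p_2$. For some $i$, flipping both $c_i$ and $p_i$ does not give a model. Indeed, the majority of the two results and of a model $(x_0,y)$ is $(x,y)$. He flips this $c_i$ again and again. She must answer with $p_i$ to avoid $\delta\geq1$, and so she never reaches a model.

Suppose now that there are at most two tied variables, and that they are tied to the same variable. Let $\Lambda$ be the set of literals on untied variables of $E$ that follow from $\Phi$ and a single literal of $A$. If $\lambda\in\Lambda$ follows from $\ell$, then $\neg\lambda$ follows from no literal $\ell'$ of $A$. Otherwise $\ell$ and $\ell'$ would be inconsistent, so $\ell'=\neg\ell$, and the variable of $\lambda$ would be tied. Hence no member of $\Lambda$ entails, under $\Phi$, the negation of a member, and some model contains $\Lambda$.

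Let $x^*$ be the restriction of this model to the untied variables of $E$. Each literal of $x^*$ is consistent with each literal of $A$, as otherwise its negation would be in $\Lambda$. So $x^*$ extends to a model together with any $y$. Player $E$ sets the untied variables to $x^*$ and, if there are two tied variables, makes exactly one of them wrong. Whatever $A$ does, at most one tied variable is then wrong, and she wins at her next move. This takes at most $|X_E|+1$ moves.
\end{proof}

\section{A deterministic procedure for affine goals}

\begin{proposition}\label{affine}
\PEEK is in P for goals given as systems of linear equations over the two-element field.
\end{proposition}

\subsection{Description of the algorithm}

Let the goal be $Mv=t$, and call $\sigma=Mv+t$ the \emph{syndrome} of the valuation $v$. Let $D_E$ and $D_A$ consist of $0$ and the columns of $M$ that belong to $X_E$ and $X_A$ respectively. A move of $P$ adds an element of $D_P$ to the syndrome, and $E$ wants to reach $0$.

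Start with the subspace $U=\{0\}$. While some $d\in D_E\setminus U$ satisfies
\[
d+D_A\subseteq U+D_E,
\]
replace $U$ by the span of $U$ and $d$. If $A$ starts, answer \emph{yes} iff the initial syndrome is in $U$. If $E$ starts, answer \emph{yes} iff it is in $U+D_E$. There are at most $|X_E|$ extensions, and each takes polynomially many membership tests by Gaussian elimination.

\subsection{Soundness and completeness}

Let $W$ be the set of syndromes from which, with $A$ to move, $E$ can force $0$ after some number of complete rounds, possibly none. This set is closed under addition. From $\sigma+\sigma'$ she plays as if the syndrome were $\sigma$, arrives at $\sigma'$ with $A$ to move, and continues from there. Also, $d+D_A\subseteq W+D_E$ implies $d\in W$. Hence $U\subseteq W$ at every stage.

Conversely, let $U$ be the final subspace and let $\sigma\notin U$. Suppose that $\sigma+D_A\subseteq U+D_E$. Since $0\in D_A$, we can write $\sigma=u+d$ with $u\in U$ and $d\in D_E\setminus U$. Then $d+D_A\subseteq U+D_E$, and the loop would not have stopped. So $A$ has a move to a syndrome outside $U+D_E$. That syndrome is not $0$, and every reply leads outside $U$ again. Thus he avoids $0$ forever. This proves Proposition~\ref{affine}.

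\section{Conclusion}

We asked for which goals Peek can be translated into \DLPA model checking. First, Schaefer's four classes split in two. The translation can be repaired for 2-CNF goals, and affine goals are decided in polynomial time. Horn and dual Horn goals give an EXPTIME-complete game, already with three literals per clause and four variables for the opponent. Second, for goals without triples, Theorem~\ref{main} settles every downward closed set of clause shapes.

The restriction on triples is needed only when implications are combined with positive clauses of length at least three, or dually. We do not know the complexity of that case when triples are allowed. Nor have we determined the exact complexity of the 2-CNF case within PSPACE.

\begin{thebibliography}{10}

\bibitem{AR}
A.~Arul and J.~Reichert.
\newblock The complexity of robot games on the integer line.
\newblock In {\em Proc.\ QAPL 2013}, EPTCS 117, 2013.

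\bibitem{BHST}
P.~Balbiani, A.~Herzig, F.~Schwarzentruber, and N.~Troquard.
\newblock DL-PA and DCL-PC: model checking and satisfiability problem are indeed in PSPACE.
\newblock arXiv:1411.7825, 2014.

\bibitem{BHT}
P.~Balbiani, A.~Herzig, and N.~Troquard.
\newblock Dynamic logic of propositional assignments: a well-behaved variant of PDL.
\newblock In {\em Proc.\ LICS 2013}, pages 143--152, 2013.

\bibitem{Ben}
C.~H. Bennett.
\newblock Logical reversibility of computation.
\newblock {\em IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem{Chung}
L.~Chung.
\newblock {\em Complexity of Unbounded Boolean Formula Games}.
\newblock Master's thesis, Massachusetts Institute of Technology, 2026.

\bibitem{DH}
E.~D. Demaine and R.~A. Hearn.
\newblock Constraint logic: a uniform framework for modeling computation as games.
\newblock In {\em Proc.\ 23rd IEEE Conference on Computational Complexity}, 2008.

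\bibitem{GKMP}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
\newblock The connectivity of Boolean satisfiability: computational and structural dichotomies.
\newblock {\em SIAM Journal on Computing}, 38(6):2330--2355, 2009.

\bibitem{RW}
M.~L. Rahman and T.~Watson.
\newblock Complexity of unordered CNF games.
\newblock Electronic Colloquium on Computational Complexity, report TR18-039, 2018.

\bibitem{Sch}
T.~J. Schaefer.
\newblock The complexity of satisfiability problems.
\newblock In {\em Proc.\ STOC 1978}, pages 216--226, 1978.

\bibitem{SC}
L.~J. Stockmeyer and A.~K. Chandra.
\newblock Provably difficult combinatorial games.
\newblock {\em SIAM Journal on Computing}, 8(2):151--174, 1979.

\end{thebibliography}

\end{document}
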